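# The Exact Privacy Limit of Sparse Bipartite Networks under Active Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who has scanned the group memberships of a network tries to identify an anonymous user by asking, one group at a time, whether she is a member. We determine how many queries this takes in the regime of Shariatnasab, Shirani and Erkip, where the numbers of users and groups are proportional and the mean group size is fixed. Suppose that the scan is exact and that responses can miss memberships but cannot invent them. Then the error probability has an explicit floor. Above it, the minimum expected number of queries per group converges to a computable constant, given by a variational formula of Mézard–Parisi type. This holds for linear and sublinear preferential attachment and for the stochastic block model. Missed responses destroy the positivity on which the usual interpolation bounds rest, and we replace it by a convexity inequality derived from Lorentzian polynomials. If the scan also misses memberships, the formula remains valid up to a correction exponentially small in the mean user degree. For all other binary noise channels, every attack fails with probability tending to one.

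## I. Introduction

A few group memberships are often enough to single out a person. Wondracek et al. [1] turned this observation into a practical attack. The attacker first collects the public member lists of a social network. When an unknown user visits his website, he probes her browser history for the pages of selected groups and compares the answers with the lists. Each probe takes time, so the number of probes that the best attack needs is a natural measure of her privacy.

Shirani, Garg and Erkip [2], [3] gave this active bipartite network deanonymization problem an information-theoretic formulation. For dense networks with independent edges, their attacks use logarithmically many queries. Shariatnasab, Shirani and Erkip [4] moved to sparse networks, with $n$ groups, $m=\beta n$ users and a fixed mean group size $\mu$. They defined the minimum expected number of queries $Q^*_\epsilon$ at error probability $\epsilon$, and asked for necessary and sufficient conditions for deanonymization. They analyzed one attack, the information threshold strategy (ITS), which queries the groups in a fixed order. Shariatnasab, Shirani and Anwar [5] improved it by querying large groups first. Neither work contains a converse.

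This work determines $\lim Q^*_\epsilon/n$. In a sparse network, nearly all of an optimal attack is spent waiting for the first positive response. The attacker must therefore order the groups so as to reach the users as early as possible. This is a noisy form of min-sum set cover [6] on a random hypergraph. The best order depends on how the groups overlap, and its cost is the ground-state energy of a diluted spin system.

Mézard and Parisi [7] predicted a formula for such energies. Franz and Leone [8] and Panchenko and Talagrand [9] proved one inequality under a positivity hypothesis; see [10], [11] for prescribed degrees. The matching inequality was proved in 2026 by OpenAI [12] and by Panchenko [13], with extensions in [14], [15]. When responses can be missed, the positivity hypothesis fails. The inequality that it would have supplied is the converse, which is the privacy guarantee.

Our contributions are as follows.

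- For an exact scan and responses without false positives, we find the smallest achievable error probability and the exact value of $\lim Q^*_\epsilon/n$ above it, for every fixed $\mu$ and $\beta$. The limit is computable (Theorem 1).
- We prove the converse without the positivity hypothesis. The key step shows that the cost of a user is convex on the hierarchical laws that appear in the formula (Proposition 4). It uses the Lorentzian polynomials of Brändén and Huh [16].
- We treat the remaining pairs of binary channels. If either channel makes every membership deniable, no attack succeeds (Theorem 2). If both only miss memberships, the limit is determined up to an exponentially small correction (Theorem 3).

Sections II and III give the notation and the model. Section IV studies the optimal query order. Section V states the privacy limits, Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

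## II. Notation

We write $[n]=\{1,\dots,n\}$, $\bar\eta=1-\eta$ and $0^0=1$. Logarithms are natural. An event holds *whp* if its probability tends to one as $n\to\infty$. A Poisson variable of mean $d$ is denoted by $\mathrm{Poi}(d)$. PSD stands for positive semidefinite, and $A\preceq B$ means that $B-A$ is PSD.

## III. Problem Formulation

### A. The Ground-Truth

The ground-truth $\mathcal G_0$ is a bipartite graph on $m=\beta n$ users and $n$ groups. Group $j$ has $D_j$ members. The set $\mathcal R_k$ of groups containing user $k$ is her *fingerprint*.

In [4], the graph is grown in $\mu n$ steps. Each step selects a group with probability proportional to its popularity and gives it a uniformly random new member. Under $\alpha$-preferential attachment ($\alpha$-PA), with $0<\alpha\le1$, a group of current size $i$ has popularity $1+i^\alpha$. In the stochastic block (SB) model, popularities are constants from a finite subset of $(0,\infty)$, and we assume that their frequencies converge. We use only two properties of these models.

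**Definition 1 (Sparse Network).** The ground-truth is a *sparse network with size law $P_D$* if:

1. given the sizes, the member sets are independent and uniformly distributed;
2. the empirical law of the sizes converges in probability to $P_D$, and their average converges in probability to the mean $\mu\in(0,\infty)$ of $P_D$.

The mean user degree is $d=\mu/\beta$.

The victim $M$ is independent of $\mathcal G_0$, with $P(M=k)=c_k/m$. The risks $c_k$ lie in a fixed finite set and have limiting frequencies. We write $c$ for a random variable with these frequencies.

### B. The Scanned Graph and the Query Responses

The scanned graph $\mathcal G_s$ is obtained by passing each membership indicator independently through a binary channel. The responses are obtained by passing the victim's $n$ indicators independently through a second binary channel. Both channels are fixed and are the same for all users. A response is an entry of the response graph of [4], so repeating a query reveals nothing new.

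**Definition 2 (Deniable and One-Sided Noise).** A binary channel $W$ is *deniable* if $W(z|1)>0$ implies $W(z|0)>0$. Otherwise, after relabeling its outputs, $W(1|0)=0$ and $W(1|1)=\eta>0$. We then call it *one-sided with detection probability $\eta$*.

The noiseless channel is one-sided with $\eta=1$.

### C. Attack Strategy

The attacker knows the model and $\mathcal G_s$. He may use private randomness and unlimited computation. He queries groups adaptively, stops after $Q\le n$ queries, and names a user. Let $P_e$ be the probability that this user is not $M$.

**Definition 3 (Minimum Expected Queries).** $Q^*_\epsilon$ is the infimum of $\mathbb E Q$ over strategies with $P_e\le\epsilon$. It is infinite if there is no such strategy.

## IV. Memory Structure of the Optimal Query Order

### A. Reduction to an Ordering Problem

The *type* of user $k$ is $\tau(k)=(c_k,|\mathcal R_k|)$. The *profile* $\boldsymbol\tau(j)$ of group $j$ is the multiset of its members' types. We view the group as carrying $D_j$ half-edges labeled by these types.

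A *random type* is $\tau=(c,r)$, with $r\sim\mathrm{Poi}(d)$ independent of $c$. A *random profile* is $\boldsymbol\tau=\{\tau_1,\dots,\tau_D\}$, where $D\sim P_D$ and the $\tau_e=(c_e,r_e)$ are independent copies of $(c,1+\mathrm{Poi}(d))$.

**Proposition 1 (Local Structure).** *The $\alpha$-PA and SB models are sparse networks. For $\alpha$-PA, $P_D$ is the law of the pure birth process with rates $1+i^\alpha$, started at $0$, at the time when its mean is $\mu$. For SB, it is a mixture of Poisson laws with means proportional to the popularities. Every sparse network has the following properties.*

*(a) For each $\delta>0$ there is $\delta'>0$ such that whp any $\delta'n$ groups have total size at most $\delta n$.*

*(b) The number of the victim's groups, their sizes, and the degrees of their members are bounded in probability. Whp no other user shares two groups with the victim.*

*(c) By changing whp $o(n)$ fingerprints, one obtains a multigraph whose type and profile frequencies converge in probability to the laws of $\tau$ and $\boldsymbol\tau$. Given its profiles, the users of each type $(c,r)$ with $r\geq1$ form a uniform partition of the half-edges of that type into $r$-sets, independently across types.*

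*Proof.* Appendix A.

Suppose that the scan is exact and the responses are one-sided with detection probability $\eta$. An *order* is a permutation $(x_1,\dots,x_n)$ of $(1/n,2/n,\dots,1)$, where $x_j$ is the time at which group $j$ is queried. Fix a horizon $T\in[0,1]$ and a price $\kappa\ge0$ for an error. For a type $\tau=(c,r)$, define

$$
\psi_\tau(x_1,\dots,x_r)=\frac c\beta\left(\int_0^T\bar\eta^{\,|\{i:\,x_i\le t\}|}\,dt+\kappa\,\bar\eta^{\,|\{i:\,x_i\le T\}|}\right).\tag{1}
$$

This charges for the wait until the first positive response, and for an error if none arrives by time $T$. For a profile $\boldsymbol\tau$, define

$$
w_{\tau_e}=c_e\eta\bar\eta^{\,r_e-1},\qquad a(\boldsymbol\tau)=\sum_e w_{\tau_e}-\max_e w_{\tau_e},\qquad h_{\boldsymbol\tau}(x)=\frac\kappa\beta\,a(\boldsymbol\tau)\,\mathbb 1(x\le T),
$$

where an empty maximum is $0$. The term $h_{\boldsymbol\tau}$ charges for victims who give a single positive response and are mistaken for another member of that group. The total cost is

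$$
H(x)=\sum_{k=1}^m\psi_{\tau(k)}\big((x_j)_{j\in\mathcal R_k}\big)+\sum_{j=1}^n h_{\boldsymbol\tau(j)}(x_j).
$$

Since $r\eta\bar\eta^{\,r-1}\le1$, changing one fingerprint changes $H$ by a bounded amount, and $H=O(n)$.

**Proposition 2 (One List Suffices).** *Let $J_n(\kappa)$ be the infimum of $\mathbb EQ/n+\kappa P_e$ over all strategies. Then*

$$
J_n(\kappa)=\frac1n\,\mathbb E\min_{T\in[0,1]}\ \min_{\text{orders }x}H(x)+o(1).
$$

*The smallest achievable error probability converges to*

$$
\epsilon_0=(1+\eta d)e^{-\eta d}-\frac1\beta\,\mathbb E\max_{e\le D}w_{\tau_e}\ \ge\ e^{-\eta d}.\tag{2}
$$

*Proof.* Appendix B.

### B. Almost Memoryless Query Times

Across near-optimal orders, the times of different groups may be dependent. The next definition provides the means to describe this dependence.

**Definition 4 (Cascade).** A *cascade* is a sequence of finite-valued random variables $\xi_0,\dots,\xi_L$ with exponents $0<y_1<\dots<y_L$. Let $\mathcal F_\ell$ be generated by $\xi_0,\dots,\xi_\ell$. The *value* $\mathsf V(U)$ of an $\mathcal F_L$-measurable cost $U$ is defined by

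$$
\mathsf V_L(U)=U,\qquad \mathsf V_{\ell-1}(U)=-\frac1{y_\ell}\log\mathbb E\big[e^{-y_\ell\mathsf V_\ell(U)}\,\big|\,\mathcal F_{\ell-1}\big],\qquad \mathsf V(U)=\mathbb E\,\mathsf V_0(U).
$$

A *trial* $\pi$ is a cascade together with an $\mathcal F_L$-measurable output $X$.

Independent cascades with the same exponents are combined level by level. Inserting a level at which nothing is revealed changes no value. Backward induction gives three further facts.

**(V1)** The value is monotone, commutes with adding constants, and is additive for costs on independent cascades.

**(V2)** To *tilt* by $U$ is to multiply the transition probabilities at each level $\ell\geq1$ by $e^{-y_\ell(\mathsf V_\ell(U)-\mathsf V_{\ell-1}(U))}$. If $\mathsf V^U$ is the value under the tilted law, then $\mathsf V_\ell(U+U')=\mathsf V_\ell(U)+\mathsf V_\ell^U(U')$.

**(V3)** Let $\Delta_\ell U=\mathbb E[U|\mathcal F_\ell]-\mathbb E[U|\mathcal F_{\ell-1}]$. For any positive exponents, distinct or not, as $\|U\|_\infty\to0$,

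$$
\mathsf V_0(U)=\mathbb E[U|\mathcal F_0]-\frac12\sum_\ell y_\ell\,\mathbb E[(\Delta_\ell U)^2|\mathcal F_0]+O(\|U\|_\infty^3).
$$

The implied constant depends only on the exponents. With (V2), this shows that the second derivative of $t\mapsto\mathsf V(U+tU')$ lies in $[-y_L\|U'\|_\infty^2,0]$.

A *system* is a cascade with constant $\xi_0$, together with $\mathcal F_L$-measurable spins $\sigma_i$ in a finite alphabet $\mathcal A$, indexed by a finite set of sites. A *$k$-site term* is a function $f(s_1,\dots,s_k,\zeta)$ of $k$ spins and of an independent cascade $\zeta$ of its own.

**Proposition 3 (Memoryless Approximation).** *Fix $\mathcal A$, $k$ and $y,B,\delta>0$. There is $\iota>0$, computable from these data, with the following property. Take any exponents with $y_L=y$ and $y_\ell-y_{\ell-1}\le\iota y$ for all $\ell$, where $y_0=0$.*

*There is a random list of one-site terms, of bounded length and magnitude, whose law does not depend on the system. Attach these terms to independent uniform sites of any system, and call their sum $\Pi$. Then there is an $\mathcal A$-valued trial $\pi$, depending on the system and on $\Pi$, such that*

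$$
\Big|\,\mathbb E\big[\mathsf V\big(\Pi+f(\sigma_{i_1},\dots,\sigma_{i_k},\zeta)\big)-\mathsf V(\Pi)\big]-\mathbb E\,\mathsf V\big(f(X_1,\dots,X_k,\zeta)\big)\Big|\le\delta
$$

*for every $k$-site term $f$ with values in an interval of length $B$. Here $i_1,\dots,i_k$ are independent uniform sites, and $X_1,\dots,X_k$ are the outputs of independent copies of $\pi$.*

*Proof.* Appendix C.

**Remark 1.** Proposition 3 is a finite-size form of the Mézard–Parisi ansatz, for which see [12]–[15]. We need a version that is uniform over systems which already carry a cascade, so we give a full proof. The induction over trees, averaged over branching depths, follows the idea of [12]. Its input here comes from the entropy argument behind the pinning lemma [17], [18].

### C. Convexity of the Cost of a User

For trials $\pi_1,\dots,\pi_r$ with common exponents and outputs in $(0,1]$, put

$$
\Psi_\tau(\pi_1,\dots,\pi_r)=\mathsf V\big(\psi_\tau(X_1,\dots,X_r)\big),
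$$

where the $X_i$ come from independent copies of the $\pi_i$.

**Proposition 4 (Convexity on Trials).** *For every $\eta\in(0,1]$, every type $\tau=(c,r)$ with $r\geq1$, and all such trials $\pi,\pi'$,*

$$
\Psi_\tau(\pi,\dots,\pi)-r\,\Psi_\tau(\pi,\pi',\dots,\pi')+(r-1)\,\Psi_\tau(\pi',\dots,\pi')\ge0.\tag{3}
$$

*Proof.* Appendix D.

**Remark 2.** The usual route to (3), as in [8], [9], writes a constant minus $e^{-y\psi_\tau}$ as a mixture of symmetric products of nonnegative factors. With just two possible times, this would make $e^{-y\psi_\tau}$ a concave function of the number of early times. That is false for $0<\eta<1$ and large $y$. Our inequality concerns only independent trials. For this reason the converse, as well as the achievability proof, uses Proposition 3.

## V. Necessary and Sufficient Conditions for Deanonymization

### A. Exact Scan and One-Sided Query Responses

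Let $\lambda:(0,1]\to\mathbb R$ be bounded and measurable; $\lambda(x)$ is the price of querying a group at time $x$. Let $\pi$ be a trial whose output specifies a time in $(0,1]$ for each type. Define

$$
\begin{aligned}
\mathcal P_{\kappa,T}(\lambda,\pi)={}&\mathbb E\,\mathsf V\Big(\inf_{x\in(0,1]}\Big\{\lambda(x)+h_{\boldsymbol\tau}(x)+\sum_{e=1}^D\psi_{\tau_e}(x,X_{e,2},\dots,X_{e,r_e})\Big\}\Big)\\
&-\beta\,\mathbb E\Big[(r-1)\,\mathsf V\big(\psi_\tau(X_1,\dots,X_r)\big)\Big]-\int_0^1\lambda(x)\,dx .
\end{aligned}\tag{4}
$$

The outer expectations are over a random profile and a random type. Each $X$ is the time for the relevant type, read from its own independent copy of $\pi$. Thus (4) involves one group and one user, and does not depend on $n$.

**Theorem 1.** *Consider a sparse network, in particular any $\alpha$-PA or SB network. Suppose that the scan is exact and the responses are one-sided with detection probability $\eta\in(0,1]$. If $\epsilon<\epsilon_0$, then $Q^*_\epsilon=\infty$ for all large $n$. If $\epsilon_0<\epsilon<1$, then*

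$$
\lim_{n\to\infty}\frac{Q^*_\epsilon}{n}=q(\epsilon):=\max_{\kappa\ge0}\Big\{\min_{T\in[0,1]}\ \sup_{\lambda,\pi}\ \mathcal P_{\kappa,T}(\lambda,\pi)-\kappa\epsilon\Big\}.\tag{5}
$$

*If $\epsilon,\eta,\beta,\mu$ and the laws of $c$ and $D$ are computable, then $q(\epsilon)$ can be computed to any prescribed accuracy.*

*Proof.* Appendix E.

**Remark 3.** The limit is attained by randomizing among attacks of a simple form. Follow a list prepared from the scan until the first positive response. Then query all groups of all members of the responding group, and name the most likely user. The second phase can be sent as a single batch.

### B. Noisy Scan and Deniable Responses

**Theorem 2.** *In a sparse network, suppose that the scan channel or the response channel is deniable. Then $P_e\to1$ uniformly over strategies, even if all $n$ groups are queried.*

*Proof.* Appendix F.

**Remark 4.** Theorem 2 covers every binary symmetric channel with crossover probability in $(0,1)$. Together with (2), it shows that the arbitrarily small error probabilities stated for the ITS in [4] cannot be reached at fixed $\mu$ and $\beta$. The ITS can run out of groups before any user reaches its threshold.

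It remains to consider two one-sided channels, with detection probabilities $\eta_s$ for the scan and $\eta$ for the responses. Then $\mathcal G_s$ is itself a sparse network, whose size law is that of a $\mathrm{Binomial}(D,\eta_s)$ variable. Let $\epsilon_s$ and $q_s$ be the quantities (2) and (5) for that network.

**Theorem 3.** *Let $d'=\eta\eta_sd$ and $\delta=d'e^{-d'}$. For $\epsilon_s<\epsilon<1$,*

$$
\liminf_{n\to\infty}\frac{Q^*_\epsilon}n\ge q_s(\epsilon),\qquad \limsup_{n\to\infty}\frac{Q^*_{\epsilon+\delta}}n\le q_s(\epsilon)+\delta .
$$

*Proof.* Appendix G.

For the values $\mu=100$ and $\beta=0.4$ used in [4], with $\eta=\eta_s=0.9$, we have $\delta<10^{-85}$.

## VI. Examples

In both examples the victim is uniform and there is no noise. We compare equal popularities, for which $D$ is Poisson, with linear PA, for which $D$ is geometric.

### A. Effect of Preferential Attachment on the Error Floor

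Here (2) reads

$$
\epsilon_0=(1+d)e^{-d}-\beta^{-1}\big(1-\mathbb E(1-e^{-d})^D\big).
$$

The expectation equals $\exp(-\mu e^{-d})$ for equal popularities and $(1+\mu e^{-d})^{-1}$ for linear PA. So linear PA always has the higher floor. At $\mu=\beta=1$, the floors are approximately $0.428$ and $0.467$.

### B. Effect of Preferential Attachment on the Number of Queries

Let $n\Lambda(t)$ be the asymptotic total size of the $tn$ largest groups. Any $tn$ queries produce a positive response with probability at most $\Lambda(t)/\beta+o(1)$. Querying by decreasing size produces none with probability $e^{-\Lambda(t)/\beta}+o(1)$. Hence

$$
\int_0^1\big(1-\epsilon-\Lambda(t)/\beta\big)_+\,dt\le q(\epsilon)\le\int_0^1e^{-\Lambda(t)/\beta}\,dt .
$$

Take $\mu=100$, $\beta=0.1$ and $\epsilon=0.01$, as in the first experiment of [4].

- For equal popularities, a Chernoff bound gives $\Lambda(t)\le140t+10^{-3}$. Thus $q>3.4\cdot10^{-4}$.
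- For linear PA, $P(D\ge700)>9\cdot10^{-4}$ and $P(D\ge100)>0.3$. Thus $q<1.5\cdot10^{-4}$.

The estimate for the ITS in [4] is $2m/\mu=2\cdot10^{-3}n$ for every $\alpha$. The true limit is smaller, and it depends on the attachment rule.

## VII. Conclusions and Future Work

For an exact scan and any binary response channel, we have determined the first-order privacy limit of sparse bipartite networks. With a noisy scan, the only gap left is the exponentially small one in Theorem 3. Closing it requires treating lists that branch after an unexplained positive response, and Proposition 4 does not cover the resulting costs. We have also not treated user-dependent channels or independent noise on repeated queries. Finally, our attack has unlimited time to prepare its list, and we do not know whether a polynomial-time attacker can attain (5).

## Appendix A: Proof of Proposition 1

We use the embedding of Athreya and Karlin [19]. Let the groups grow as independent birth processes, at rates equal to their popularities. When the total size reaches $\mu n$, the sizes have the law of the growth model, provided that no group has reached size $m$.

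Each process is dominated by a linear birth process. So the largest size at a fixed time is $o(n)$ whp. Moreover, the limiting mean size is finite, continuous, and strictly increasing to infinity as a function of time. Let it equal $\mu$ at time $t_*$. By the law of large numbers, the final sizes lie whp between the sizes at times $t_*-\delta$ and $t_*+\delta$. Letting $\delta\to0$ gives the second condition of Definition 1. The first holds by construction.

**(a)** Definition 1 gives $n^{-1}\sum_jD_j\mathbb 1(D_j>A)\to\mathbb E[D\mathbb 1(D>A)]$ in probability. This is small for large $A$, and (a) follows.

**(b)** Given the sizes, a user belongs to group $j$ with probability $D_j/m$, independently over $j$. So the victim has $d+o(1)$ groups on average, and for large $A$ she is unlikely to have one of size greater than $A$. Each member of her groups has on average at most $d+o(1)$ further groups. Two of her groups of size at most $A$ share another member with probability at most $A^2/(m-1)$.

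**(c)** Let each half-edge choose an independent uniform user. Resampling the choices that repeat a user within a group produces $\mathcal G_0$. Given the sizes, the expected number resampled is at most $\sum_jD_j\min(1,D_j/m)$, which is $o(n)$ whp by (a).

In the multigraph, any fixed number of half-edges choose distinct users whp. The other degrees of these users, like the degrees of fixed users, converge to independent $\mathrm{Poi}(d)$ variables. Chebyshev's inequality now gives convergence of the frequencies. Given all types, every compatible assignment of half-edges to users is equally likely. ∎

## Appendix B: Proof of Proposition 2

Let $\mathcal Y\subseteq\mathcal R_M$ be the set of groups whose response is positive.

*Converse.* Fix the graph and the private randomness. Let $\mathcal L$ be the list of groups queried when every response is negative. Put $T=|\mathcal L|/n$ and extend $\mathcal L$ to an order $x$. The strategy follows $\mathcal L$ until it meets $\mathcal Y$, so

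$$
\frac{\mathbb EQ}n\ge\sum_k\frac{c_k}m\int_0^T\bar\eta^{\,|\{j\in\mathcal R_k:\,x_j\le t\}|}\,dt.\tag{6}
$$

If $\mathcal Y\cap\mathcal L=\emptyset$, the strategy names one fixed user. If $\mathcal Y=\{j\}$, it names a user who depends only on $j$. For each member $k$ of group $j$, we have $P(M=k,\mathcal Y=\{j\})=w_{\tau(k)}/m$. Therefore

$$
P_e\ge\sum_k\frac{c_k}m\,\bar\eta^{\,|\mathcal R_k\cap\mathcal L|}+\frac1m\sum_{j\in\mathcal L}a(\boldsymbol\tau(j))-O(1/m).\tag{7}
$$

Adding (6) to $\kappa$ times (7) gives the lower bound $H(x)/n-O(1/n)$.

*Achievability.* Choose $(T,x)$ minimizing $H$. We may take $Tn$ to be an integer, because rounding $T$ down does not increase $H$. Run the attack of Remark 3 with the first $Tn$ groups as its list.

By Proposition 1(b), the length of the second phase is bounded in probability. It is also at most $n$, so its mean is $o(n)$. This phase reveals all of $\mathcal Y$. If $|\mathcal Y|\ge2$, the victim is whp the only user in all groups of $\mathcal Y$. If $\mathcal Y=\{j\}$, the attack names a member maximizing $w_{\tau(k)}$. Thus, on average over the graph, (6) and (7) are equalities up to $o(1)$.

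Querying every group minimizes the error. By Proposition 1(c), the right side of (7) then tends to $e^{-\eta d}+\beta^{-1}\mathbb E\,a(\boldsymbol\tau)$. Since $\mathbb E\sum_ew_{\tau_e}=\mu\eta e^{-\eta d}$, this equals (2). ∎

## Appendix C: Proof of Proposition 3

Fix the exponents, and put $\rho_\ell=y_\ell/y_{\ell+1}$ and $\gamma_\ell=(y_{\ell+1}-y_\ell)/y$ for $0\le\ell<L$. Then $\sum_\ell\gamma_\ell=1$ and $\gamma_\ell\le\iota$.

**The perturbation.** A *level-$\ell$ test* is a one-site term $U(s,\zeta_\ell,\dots,\zeta_L)$ with rational values. Its marks $\zeta_\ell,\dots,\zeta_L$ are independent, have rational probabilities, and are revealed at the levels indicated. It is also a level-$\ell'$ test for $1\le\ell'<\ell$.

Enumerate the pairs $(\ell,U)$. For each of the first $K$ pairs, draw $n_1,n_2$ independently and uniformly from $[K]$. Include in $\Pi$ a total of $n_1+n_2$ terms $b\,U(\sigma_i,\zeta)$. Each has its own site, its own marks, and its own fair bit $b\in\{0,1\}$ revealed at level $\ell$. Call the first $n_1$ bits *pinned*.

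Let $P$ be the joint law of the system, marks and bits, tilted by $\Pi$. From now on, expectations and values refer to $P$, extended independently by any fresh marks. By (V2), the increment in the proposition is then $\mathsf V(f)$.

Let $\mathcal H_\ell$ be generated by $\mathcal F_{\ell-1}$ and the pinned bits of level $\ell$. Thus $\mathcal F_{\ell-1}\subseteq\mathcal H_\ell\subseteq\mathcal F_\ell$. For a cost $U$ with no fresh marks before level $\ell$, put

$$
\langle U\rangle_\ell=-\frac1{y_\ell}\log\mathbb E\big[e^{-y_\ell\mathsf V_\ell(U)}\,\big|\,\mathcal H_\ell\big].
$$

This is the recursion of Definition 4 for the filtration $\mathcal H_1\subseteq\mathcal F_1\subseteq\mathcal H_2\subseteq\cdots$, with each exponent used twice.

Let $\|\cdot\|$ denote the mean absolute value over $\Pi$, $P$ and two independent uniform sites $i,j$. Call a quantity *negligible* if its norm tends to zero as $K\to\infty$, uniformly over systems.

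**Step 1: additivity.** Let $U_i,U_j$ be fresh copies of a level-$\ell$ test at sites $i,j$. We claim that

$$
\langle U_i+U_j\rangle_\ell-\langle U_i\rangle_\ell-\langle U_j\rangle_\ell\quad\text{is negligible.}\tag{8}
$$

Let $\phi(n_1,n_2)$ be the conditional entropy of one unpinned bit of this test given $\mathcal H_\ell$, averaged over all choices in $\Pi$ except these two counts. Add two further unpinned terms $bU_i$ and $b'U_j$, and call the tilted law $P^+$. Declaring a bit pinned does not alter the tilted law. Hence, under $P^+$,

$$
\mathbb E\,I(b;b'\mid\mathcal H_\ell)=\mathbb E\big[\phi(n_1,n_2+2)-\phi(n_1+1,n_2+1)\big]\le\frac{2\log2}K,
$$

because the laws of the two pairs of counts are within $2/K$ in total variation. By (V2),

$$
P^+(b,b'\mid\mathcal H_\ell)\propto\exp\big(-y_\ell\langle bU_i+b'U_j\rangle_\ell\big).
$$

These four probabilities, and the density of $P^+$ relative to $P$, are bounded below by a positive constant depending only on the test and the exponents. By Pinsker's inequality, the log odds ratio of $(b,b')$ is therefore negligible. It equals $-y_\ell$ times the quantity in (8).

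**Step 2: decorrelation of tests.** Put $z_i=e^{-y_\ell\langle U_i\rangle_\ell}$. We claim that

$$
\operatorname{Cov}(z_i,z_j\mid\mathcal H_{\ell'})\quad\text{is negligible for }1\le\ell'<\ell.\tag{9}
$$

For a small rational $t>0$, let $U^t$ be the test that equals $U$ with probability $t$ and $0$ otherwise, the choice being a mark at level $\ell$. Then

$$
Z_i:=\langle U^t_i\rangle_\ell=-y_\ell^{-1}\log\big(1+t(z_i-1)\big)=-\frac{t(z_i-1)}{y_\ell}+O(t^2).
$$

Apply (8) to $U^t$ at both levels $\ell$ and $\ell'$. On uniformly bounded costs, each step of the recursion is Lipschitz in mean absolute value. It follows that $\langle Z_i+Z_j\rangle_{\ell'}-\langle Z_i\rangle_{\ell'}-\langle Z_j\rangle_{\ell'}$ is negligible. By (V3), this expression equals $-t^2y_\ell^{-2}\Gamma_{ij}+O(t^3)$, where

$$
\Gamma_{ij}=\sum_h y_{(h)}\,\mathbb E[\Delta_hz_i\,\Delta_hz_j\mid\mathcal H_{\ell'}].
$$

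Here $h$ runs over the steps of the refined filtration from $\mathcal H_{\ell'}$ to $\mathcal H_\ell$, and $y_{(h)}$ is the exponent of step $h$. Letting $K\to\infty$ and then $t\to0$ shows that $\Gamma_{ij}$ is negligible.

As matrices indexed by sites, $0\preceq y_1\operatorname{Cov}(z\mid\mathcal H_{\ell'})\preceq\Gamma$. The Frobenius norm is monotone on PSD matrices, and all entries are bounded independently of $K$. This proves (9).

**Step 3: decorrelation of conditional laws.** Let $\mathcal M_L=\mathcal A$, and let $\mathcal M_{\ell-1}$ be the compact space of probability measures on $\mathcal M_\ell$. Define

$$
\theta_i^L=\sigma_i,\qquad\theta_i^{\ell-1}=\operatorname{Law}(\theta_i^\ell\mid\mathcal F_{\ell-1}).
$$

We claim that (9) holds for $z_i=\mathbb E[g(\theta_i^\ell)\mid\mathcal H_\ell]$, for every continuous $g$ on $\mathcal M_\ell$.

By backward induction, averaging $e^{-y_\ell\mathsf V_\ell(U_i)}$ over the mark $\zeta_\ell$ gives $g_U(\theta_i^\ell)$, for a positive continuous function $g_U$ that does not depend on the system. Let $\mathcal C_\ell$ be the set of these functions. Step 2 proves the claim on $\mathcal C_\ell$. It extends to the uniformly closed linear span, since $\operatorname{Cov}(z+z')\preceq2\operatorname{Cov}(z)+2\operatorname{Cov}(z')$. It remains to show that this span contains every continuous function.

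For $\ell=L$, this follows from the tests $0$ and $\mathbb 1(s=s_0)$. Suppose that it holds at level $\ell\ge2$. The set $\mathcal C_\ell$ contains $1$. It is closed under rational convex combinations, since a mark can select among tests. If $g\in\mathcal C_\ell$, then $\theta\mapsto(\int g\,d\theta)^{\rho_{\ell-1}}$ belongs to $\mathcal C_{\ell-1}$. So $\mathcal C_{\ell-1}$ contains

$$
\theta\mapsto\Big(1+\sum_{u=1}^pt_u\Big(\int g_u\,d\theta-1\Big)\Big)^{\rho_{\ell-1}}
$$

for all $g_u\in\mathcal C_\ell$ and small rational $t_u\ge0$. By finite differences, its closed span contains the mixed derivative in $t_1,\dots,t_p$ at zero. Since $0<\rho_{\ell-1}<1$, this is a nonzero multiple of $\prod_u(\int g_u\,d\theta-1)$. These products and the constants span an algebra that separates points. The Stone–Weierstrass theorem completes the induction.

**Step 4: expansion over trees.** Define $\pi$ as follows. At level $0$, choose a uniform site $i$. Draw levels $1,\dots,L$ from $P(\cdot\mid\mathcal H_1)$, and output $\sigma_i$. The trial thus depends also on the pinned bits of level $1$, and $\mathbb E$ includes an average over them.

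We may assume that $0\le f\le B$ and, by conditioning, that $\zeta_0$ is constant. By Hoeffding's lemma, replacing $P$ by $P(\cdot\mid\mathcal H_1)$ changes the mean of $\mathsf V(f)$ by at most $y_1B^2/8$.

In any cascade, $Y_\ell=1-e^{-y_\ell\mathsf V_\ell(f)}$ satisfies

$$
Y_\ell=G_\ell\big(\mathbb E[Y_{\ell+1}|\mathcal F_\ell]\big)\quad(1\le\ell<L),\qquad \mathsf V_0(f)=G_0\big(\mathbb E[Y_1|\mathcal F_0]\big),
$$

where $G_\ell(z)=1-(1-z)^{\rho_\ell}$ and $G_0(z)=-y_1^{-1}\log(1-z)$. These power series have nonnegative coefficients. Expanding them gives

$$
\mathsf V(f)=\sum_{\mathcal T}W(\mathcal T)\ \mathbb E_{\mathcal T}\prod_{\text{leaves}}(1-e^{-yf}).\tag{10}
$$

The sum is over rooted plane trees with all leaves at depth $L$. Under $\mathbb E_{\mathcal T}$, the children of a vertex continue its history independently. If vertex $v$ has depth $\ell(v)$ and $n_v\ge1$ children, it contributes to $W(\mathcal T)$ the coefficient of $z^{n_v}$ in $G_{\ell(v)}$.

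Taking $f$ constant shows that the trees with $p$ leaves have total weight $1/(yp)$. We can therefore discard trees with more than $p_0$ leaves at a cost of $\delta/2$, where $p_0$ depends only on $y,B,\delta$.

For $\ell\ge1$, the linear coefficient of $G_\ell$ is $\rho_\ell$, and the others are at most $\rho_\ell(1-\rho_\ell)$. The coefficients of $G_0$ are at most $1/y_1$. The ratios of exponents telescope, so a tree with $p$ leaves satisfies

$$
W(\mathcal T)\le y^{-p}\prod_{v:\,n_v\ge2}y_{\ell(v)+1}^{\,n_v-1}(1-\rho_{\ell(v)})\le\frac1y\prod_{v:\,n_v\ge2}\gamma_{\ell(v)}.\tag{11}
$$

Below, $C$ depends only on $p_0,\mathcal A,k,y$. A tree is specified by one of at most $C$ branching shapes and by the depths of its branching vertices. By (11), the trees that branch at the root have total weight at most $C\iota$.

For any other tree, let $\varrho$ be the empirical law, over sites $i$, of the vector of spins $\sigma_i$ at its $p$ leaves. Average the product in (10) over $i_1,\dots,i_k$ and the copies of $\zeta$. The result is $F(\varrho)$, where $F(\varrho)$ is the integral of a fixed $[0,1]$-valued function against $\varrho^{\otimes k}$. For independent copies of $\pi$, the corresponding expectation is $F(\mathbb E[\varrho|\mathcal H_1])$. By Cauchy–Schwarz, the mean difference is at most

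$$
k\sum_{\mathbf s\in\mathcal A^p}\big\|\operatorname{Cov}(u_i,u_j\mid\mathcal H_1)\big\|^{1/2},\tag{12}
$$

where $u_i$ indicates that the leaf spins at site $i$ equal $\mathbf s$.

**Step 5: induction along a tree.** Fix $\mathbf s$. For a leaf or branching vertex $v$, let $u_i^v$ indicate agreement with $\mathbf s$ at the leaves of the subtree rooted at $v$. For $1\le\ell\le\ell(v)$, condition along the path to $v$ and put

$$
z_i^v(\ell)=\mathbb E[u_i^v|\mathcal H_\ell],\qquad R^v(\ell)=\|\operatorname{Cov}(u_i^v,u_j^v\mid\mathcal H_\ell)\|.
$$

The variable $\mathbb E[u_i^v|\mathcal F_{\ell(v)}]$ is a continuous function of $\theta_i^{\ell(v)}$, being built from products and conditional expectations. Step 3 and the law of total covariance give

$$
R^v(\ell)\le R^v(\ell(v))+o(1)\qquad(K\to\infty).\tag{13}
$$

For a leaf, (8) with the level-$L$ test $\mathbb 1(s=s_0)$ gives $R^v(L)=o(1)$.

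Now let $v$ branch at depth $\ell$. Let $v'$ run over the next leaves or branching vertices below it, and put $\Delta_{v'}=\|z_i^{v'}(\ell+1)-z_i^{v'}(\ell)\|$. Conditioning first on $\mathcal H_{\ell+1}$ gives

$$
\begin{aligned}
\big\|\mathbb E[u_i^{v'}|\mathcal F_\ell]-z_i^{v'}(\ell)\big\|&\le\Delta_{v'},\\
\big\|\mathbb E[u_i^{v'}u_j^{v'}|\mathcal F_\ell]-z_i^{v'}(\ell)z_j^{v'}(\ell)\big\|&\le R^{v'}(\ell+1)+2\Delta_{v'}.
\end{aligned}
$$

The branches are independent given $\mathcal F_\ell$, and all factors lie in $[0,1]$. Multiplying over $v'$ and conditioning on $\mathcal H_\ell$ gives

$$
R^v(\ell)\le\sum_{v'}\big(R^{v'}(\ell+1)+4\Delta_{v'}\big).
$$

With (13), this bounds the covariance norm in (12) by $4\sum\Delta_{v'}+o(1)$, the sum being over all such pairs $(v,v')$.

Fix the subtree at $v'$ and vary the depth $\ell$ of $v$. Since $z_i^{v'}(\ell)$ is a martingale in $[0,1]$, we have $\sum_\ell\Delta_{v'}^2\le1$. Hence $\sum_\ell\gamma_\ell\Delta_{v'}\le\sqrt\iota$. By (11) and Cauchy–Schwarz, the weighted sum of (12) is at most $C\iota^{1/4}+o(1)$.

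The total error is at most $\delta/2+\iota yB^2/8+C\iota+C\iota^{1/4}+o(1)$. Choose $\iota$ so that the three middle terms sum to less than $\delta/4$. Then, for the given exponents, choose $K$ large. ∎

## Appendix D: Proof of Proposition 4

The case $r=1$ is an identity, so let $r\ge2$. Call a symmetric matrix *hyperbolic* if its entries are positive and it has exactly one positive eigenvalue. Call a positive symmetric function $A$ on $\Omega^r$, with $\Omega$ finite, *Lorentzian* if every slice $A(\cdot,\cdot,\omega_3,\dots,\omega_r)$ is hyperbolic. Extend $A$ multilinearly to probability vectors. We use two facts.

**(L1)** *If $A$ is Lorentzian, then $A(\cdot,\cdot,\nu_3,\dots,\nu_r)$ is hyperbolic for all probability vectors $\nu_3,\dots,\nu_r$.*

Indeed, the polynomial $\sum A(\omega_1,\dots,\omega_r)w_{\omega_1}\cdots w_{\omega_r}$ has full support, so it belongs to the class in [16, Definition 2.6]. That class is closed under derivatives in nonnegative directions [16, Corollary 2.11].

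**(L2)** *If $B$ is hyperbolic, so is its entrywise power $B^\rho$ for $0<\rho\le1$. The entrywise matrix $-\log B$ is PSD on vectors with zero sum.*

This is classical, and we recall the proof. Fix an index $o$ and put $g(\omega)=B(\omega,o)/\sqrt{B(o,o)}$. Taking a Schur complement shows that $gg^{\mathsf T}-B$ is PSD. So

$$
B(\omega,\omega')=g(\omega)g(\omega')\big(1-K(\omega,\omega')\big),\tag{14}
$$

with $K$ PSD. The diagonal entries of $K$ are less than $1$, so all its entries lie in $(-1,1)$. Conversely, every positive matrix of the form (14) is hyperbolic. The series of $1-(1-z)^\rho$ and $-\log(1-z)$ have nonnegative coefficients. The Schur product theorem now gives (L2).

*The last level.* Fix $x_3,\dots,x_r$. By (1), there is a finite positive measure $\chi$ on $[0,T]$ such that

$$
\psi_\tau(x,x',x_3,\dots,x_r)=\int\big(\bar\eta+\eta\mathbb 1(x>t)\big)\big(\bar\eta+\eta\mathbb 1(x'>t)\big)\,\chi(dt).
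$$

This equals $u(x)+u(x')+\eta^2\chi\big([0,\min(x,x'))\big)$ for some function $u$. So $e^{-y_L\psi_\tau}$ has the form (14) with $K(x,x')=\min(G(x),G(x'))$, where $G(x)=1-e^{-y_L\eta^2\chi([0,x))}\ge0$. This kernel is PSD. Hence $e^{-y_L\psi_\tau}$ is Lorentzian on every finite list of times.

*Induction over levels.* Let $\Omega_\ell$ be the disjoint union of the possible histories of $\pi$ and $\pi'$ up to level $\ell$. For a history $\omega$, let $\nu_\omega$ be the law of its one-step continuation. Regard $A_\ell=e^{-y_\ell\mathsf V_\ell(\psi_\tau)}$ as a function on $\Omega_\ell^r$. We have shown that $A_L$ is Lorentzian. If $A_\ell$ is Lorentzian, then so is

$$
\bar A_{\ell-1}(\omega_1,\dots,\omega_r)=A_\ell(\nu_{\omega_1},\dots,\nu_{\omega_r}).
$$

Indeed, its slices are positive matrices of the form $N^{\mathsf T}BN$, with $B$ hyperbolic by (L1). For $\ell\ge2$, it follows from (L2) that $A_{\ell-1}=\bar A_{\ell-1}^{\,y_{\ell-1}/y_\ell}$ is Lorentzian.

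*The root.* By (L2), the slices of $V=\mathsf V_0(\psi_\tau)=-y_1^{-1}\log\bar A_0$ are PSD on vectors with zero sum. Let $p,p'$ be the level-$0$ laws of $\pi,\pi'$, and put $p_t=tp+(1-t)p'$. The function $\varphi(t)=V(p_t,\dots,p_t)$ satisfies

$$
\varphi''(t)=r(r-1)\,V(p-p',p-p',p_t,\dots,p_t)\ge0\qquad(0\le t\le1).
$$

The inequality $\varphi(1)-\varphi(0)-\varphi'(0)\ge0$ is (3). ∎

## Appendix E: Proof of Theorem 1

Fix $\kappa$ and $T$. Steps 1–5 show that, in probability,

$$
\frac1n\min_{\text{orders }x}H(x)\longrightarrow\sup_{\lambda,\pi}\mathcal P_{\kappa,T}(\lambda,\pi).\tag{15}
$$

**Step 1: finitely many times.** Divide $(0,1]$ into finitely many right-closed cells of length at most $\delta$, with $T$ among the endpoints. Let $\mathcal S$ be the set of right endpoints, and let $p(s)$ be the length of the cell ending at $s$. Rounding all times up to $\mathcal S$ changes each $\psi_\tau$ by $O(\delta)$, uniformly in $\tau$, and leaves $h$ unchanged. Call a rounded order *balanced*.

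Let $\mathcal P^{\mathcal S}$ be (4) with all times in $\mathcal S$ and with $\int\lambda$ replaced by $\lambda\cdot p$. Its supremum is within $O(\delta)$ of that of $\mathcal P$. For one inequality, extend $\lambda$ as a step function. For the other, round the trial and replace $\lambda$ by its infimum on each cell. It therefore suffices to prove (15) for balanced vectors and $\mathcal P^{\mathcal S}$.

Fix $y>0$ and $\lambda\in\mathbb R^{\mathcal S}$. Put $H_\lambda(\sigma)=H(\sigma)+\sum_j\lambda(\sigma_j)$ and

$$
F_n(\lambda)=-\frac1{yn}\log\Big(|\mathcal S|^{-n}\sum_{\sigma\in\mathcal S^n}e^{-yH_\lambda(\sigma)}\Big).
$$

Let $\mathcal B(\lambda,\pi)$ consist of the first two terms of $\mathcal P^{\mathcal S}$, with $\min_xg(x)$ replaced by the soft minimum $-y^{-1}\log(|\mathcal S|^{-1}\sum_xe^{-yg(x)})$. The soft minimum exceeds the minimum by at most $y^{-1}\log|\mathcal S|$. Steps 2–4 prove that

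$$
F_n(\lambda)\to F(\lambda):=\sup_{\pi:\,y_L=y}\mathcal B(\lambda,\pi)\quad\text{in probability.}\tag{16}
$$

**Step 2: a network made of blocks.** Work with the multigraph of Proposition 1(c). Users of degree zero contribute the same limiting constant to both sides of (16), so we omit them. Let $\nu$ be the law of the random profile. Since $\mu P(1+\mathrm{Poi}(d)=r)=\beta rP(\mathrm{Poi}(d)=r)$, the second term of $\mathcal B$ is

$$
-\mathbb E_\nu\sum_e(1-1/r_e)\,\Psi_{\tau_e}(\pi,\dots,\pi).
$$

Thus $\mathcal B$ is the $\nu$-mean of a function bounded by $O(1+D)$, uniformly in $\pi$.

Choose a *block* of $n_0$ groups whose profile frequencies $\nu'$ satisfy $\sum(1+D)|\nu-\nu'|\le\delta$. After repeating the block, we may assume that it has $r_\tau u_\tau$ half-edges of each type $\tau=(c,r_\tau)$ present, with $u_\tau$ an integer. Take $N$ blocks, arrange the half-edges of each type in a uniformly random sequence, and let consecutive $r_\tau$-tuples be the users.

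Deleting one half-edge and moving the last into its place leaves a uniform sequence and alters at most two users. By Proposition 1(c) and convergence of the mean size, the original network can therefore be coupled to $\lfloor n/n_0\rfloor$ blocks so that whp only $O(\delta n)$ users and groups differ. It suffices to prove (16) for the block network, with $\nu'$ in place of $\nu$. A transposition changes $nF_n$ by $O(1)$, so Azuma's inequality reduces this to convergence of the mean.

Delete the last $\omega$ users of each type, and call their half-edges *free*. A *site* is a tuple containing one free half-edge of each type. Its spin is the tuple of the times of their groups. Take $k$ and $B$ large enough for the terms used in Steps 3 and 4, and fix $\delta>0$. For exponents as in Proposition 3, reveal a uniform $\sigma\in\mathcal S^n$ at level $L$, and put

$$
\Phi_N=\mathbb E\,\mathsf V(H_\lambda+\Pi).
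$$

For fixed $\omega$, this differs from $n\,\mathbb EF_n(\lambda)$ by a bounded amount. We let $N\to\infty$, then $\omega\to\infty$, then $\delta\to0$.

Both remaining bounds use the following observation. Condition on a network obtained by removing boundedly many users, and call it the *reservoir*. The half-edges used to attach further users, and the sites of $\Pi$, are jointly within $O(1/\omega)$ in total variation of independent uniform samples from the reservoir's free half-edges. Their total cost is bounded independently of $N$ and $\omega$. By (V2), we may therefore apply Proposition 3 to the system tilted by the reservoir's cost, conditionally on level $0$, with an additional error $O(1/\omega)$.

**Step 3: the lower bound in (16).** We interpolate as in [8]–[11]. Fix a trial $\pi'$ with $y_L=y$, and insert empty levels until Proposition 3 applies. To *split* a user with groups $j_1,\dots,j_r$ is to replace her cost by

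$$
\sum_{e=1}^r\psi_\tau(\sigma_{j_e},X'_{e,2},\dots,X'_{e,r}),
$$

using fresh independent copies of $\pi'$. Split the users one at a time, taking as reservoir the network without the current user.

By Proposition 3 and (V1), the mean value before a split minus the mean value after it is at least

$$
\mathbb E\big[\Psi_\tau(\pi,\dots,\pi)-r\Psi_\tau(\pi,\pi',\dots,\pi')\big]-2\delta-O(1/\omega)
$$

for some random trial $\pi$. By Proposition 4, the bracket is at least $-(r-1)\Psi_\tau(\pi',\dots,\pi')$.

Once all users are split, the groups are independent apart from $\Pi$. By (V1), their total value is $n_0N$ times the first term of $\mathcal B(\lambda,\pi')$, up to an error bounded in $N$. Summing over the splits gives

$$
\liminf_{N\to\infty}\frac{\Phi_N}{n_0N}\ge\mathcal B(\lambda,\pi')-O(\delta)-O(1/\omega).
$$

The constant in $O(\delta)$ depends only on the block.

**Step 4: the upper bound in (16).** We use the increment method of Aizenman, Sims and Starr [20], with any fixed exponents allowed by Proposition 3.

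In the network with $N+1$ blocks, the half-edges of the last block are all used, and by distinct users, with probability $1-o(1)$. Conditioning on this event changes $\Phi_{N+1}$ by $o(1)$, because any two placements of these half-edges can be coupled through boundedly many transpositions.

Delete the last block and the users touching it. The resulting reservoir has $N$ blocks and $Nu_\tau-\omega-(r_\tau-1)u_\tau$ uniformly placed users of type $\tau$. Both networks can be rebuilt from it.

- Restoring the block and its users gives the network with $N+1$ blocks. After the times of the new groups are summed out, the added term is a sum of $n_0$ soft minima, as in the first term of $\mathcal B$.
- Adding $(r_\tau-1)u_\tau$ users of each type gives the network with $N$ blocks.

Proposition 3 evaluates both additions with the same random trial $\pi$. By (V1),

$$
\Phi_{N+1}-\Phi_N\le n_0\,\mathbb E\mathcal B(\lambda,\pi)+2\delta+O(1/\omega)+o(1).
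$$

Summing over $N$ completes the proof of (16). It also shows that, for the block network, restricting the supremum to these fixed exponents loses at most $2\delta$.

**Step 5: restoring balance.** The function $F$ is concave, as a limit of concave functions. A soft minimum is the value of an extra uniform choice at level $L$. Hence (V3) shows that $\mathcal B(\lambda,\pi)+\frac y2|\lambda|^2$ is convex in $\lambda$, and so is $F(\lambda)+\frac y2|\lambda|^2$. A concave function with this property is differentiable.

The function $F(\lambda)-\lambda\cdot p$ is unchanged when a constant is added to $\lambda$. Also $F(\lambda)\le\min_s\lambda(s)+O(1)$, and every $p(s)$ is positive. So this function attains its maximum $E_y$ at some $\lambda^*$, and $\nabla F(\lambda^*)=p$.

Draw $\sigma$ with probability proportional to $e^{-yH_{\lambda^*}(\sigma)}$, and let $\hat p$ be its empirical law. Given the network, the mean of $e^{ynt\hat p(s)}$ is

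$$
\exp\big(yn\,[F_n(\lambda^*)-F_n(\lambda^*-t\mathbb 1_s)]\big).
$$

By (16), differentiability and Markov's inequality for small $t$ of both signs, $\hat p\to p$ in probability. Moreover, $H_{\lambda^*}(\sigma)>nF_n(\lambda^*)+\sqrt n$ has probability at most $e^{-y\sqrt n}$. Thus whp some $\sigma$ has $\hat p=p+o(1)$ and $H(\sigma)/n\le E_y+o(1)$. Changing $o(n)$ coordinates makes it balanced, at cost $o(n)$ by Proposition 1(a).

Conversely, keeping one summand in $F_n(\lambda^*)$ shows that whp every balanced $\sigma$ has $H(\sigma)/n\ge E_y-y^{-1}\log|\mathcal S|-o(1)$. Finally, $E_y$ is within $y^{-1}\log|\mathcal S|$ of the supremum of $\mathcal P^{\mathcal S}$ over all $\lambda$ and all trials with $y_L\le y$. Letting $y\to\infty$ proves (15).

**Step 6: the horizon and the error constraint.** Change $T$ by $\delta$. Then $H$ changes by $O(\delta n)$, plus a constant times the total size of at most $\delta n+1$ groups. By Proposition 1(a), the convergence in (15) is uniform in $T$, and its limit is continuous. Proposition 2 and boundedness give

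$$
J_n(\kappa)\to\min_T\sup_{\lambda,\pi}\mathcal P_{\kappa,T}(\lambda,\pi).
$$

Private randomness makes the set of achievable pairs $(\mathbb EQ/n,P_e)$ convex. For $\epsilon>\epsilon_0$ and large $n$, Lagrange duality therefore gives

$$
Q^*_\epsilon/n=\max_{\kappa\ge0}\{J_n(\kappa)-\kappa\epsilon\}.
$$

Since $0\le J_n(\kappa)\le1+\kappa(\epsilon_0+o(1))$, we may restrict to $\kappa\le2/(\epsilon-\epsilon_0)$. The functions $J_n$ are $1$-Lipschitz, so they converge uniformly on this interval. This proves (5). The claim for $\epsilon<\epsilon_0$ follows from Proposition 2.

**Step 7: computability.** Step 6 gives explicit finite nets for $\kappa$ and $T$. The choices of $\mathcal S$ and $y$ have explicit errors. Step 5 confines $\lambda$, modulo constants, to an explicit bounded set, on which $F$ is $1$-Lipschitz in the maximum norm. The choice of block has an explicit error. By Step 4 and the computability of $\iota$, so does the choice of one sequence of exponents.

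For fixed exponents, $\mathcal B$ depends on a trial only through the law of the iterated conditional law $\theta^0$ of its output, defined as in Appendix C. Backward induction shows that this dependence is Lipschitz in the iterated Wasserstein metric, with an explicit constant. That compact space has explicit finite nets of finitely supported laws, and each such law is realized by a trial. Hence a finite search evaluates (5) to any accuracy. ∎

## Appendix F: Proof of Theorem 2

Let $W$ be the deniable channel, and choose $A\ge1$ with $W(\cdot|1)\le A\,W(\cdot|0)$. Fix $r\ge1$. Since $|\mathcal R_M|$ is bounded in probability, it suffices to show that success with $|\mathcal R_M|\le r$ has probability $o(1)$.

*Deniable responses.* Give the attacker $\mathcal G_0$ and all responses. For a victim with at most $r$ groups, the law of the responses is at most $A^r$ times their law for an empty fingerprint. The latter does not depend on the victim. So the probability in question is at most $A^r\max_kc_k/m$.

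*Deniable scan.* Give the attacker $\mathcal R_M$, from which he can simulate the responses. Let $\tilde{\mathcal G}_0$ be the ground-truth with the victim's edges deleted. On the event $|\mathcal R_M|\le r$, the conditional law of the scan is at most $A^r$ times that of a scan of $\tilde{\mathcal G}_0$. So the probability in question is at most $A^r$ times the success probability of an attacker who knows $(\tilde{\mathcal G}_0,\mathcal R_M)$.

The users are exchangeable in $\mathcal G_0$. This attacker's posterior is therefore proportional to $c_k$ on the isolated users of $\tilde{\mathcal G}_0$. By Proposition 1(c), their risks sum to $(e^{-d}+o(1))m$ whp. Hence his success probability tends to zero. ∎

## Appendix G: Proof of Theorem 3

Split the positive responses into $\mathcal Y^{\mathrm v}$, coming from memberships visible in $\mathcal G_s$, and $\mathcal Y^{\mathrm h}$, coming from hidden ones. The problem with network $\mathcal G_s$ and positive set $\mathcal Y^{\mathrm v}$ is covered by Theorem 1. Call it the *visible problem*. The function $q_s$ is convex, hence continuous on $(\epsilon_s,1)$, so we may ignore changes of $o(1)$ in the error probability.

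*Lower bound.* Let $D'_j$ be the scanned sizes. An attacker in the visible problem can sample the true sizes from their law given $\mathcal G_s$. He can then form a set $\tilde{\mathcal Y}$ containing each $j$ independently with probability $\eta(D_j-D'_j)/(m-D'_j)$, read as $0$ if $D_j'=m$.

Removing the victim's visible groups from $\tilde{\mathcal Y}$ gives exactly the law of $\mathcal Y^{\mathrm h}$, jointly with $(\mathcal G_s,M,\mathcal Y^{\mathrm v})$. By Proposition 1(b), this removal changes nothing whp. So he can simulate any attack on the original problem, changing $P_e$ and $\mathbb EQ/n$ by $o(1)$.

*Upper bound.* Follow the randomized list of an asymptotically optimal attack on the visible problem. After each positive response on the list, query all scanned groups of all scanned members of the responding group. If one of these members has two positive scanned groups, name her. Otherwise resume the list.

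By Proposition 1(b), the extra queries have mean $o(n)$, and whp no wrong user is named by this rule. If $|\mathcal Y^{\mathrm v}|\ne1$, the attack therefore matches the visible attack in error and normalized length, up to $o(1)$. The remaining event has probability $d'e^{-d'}+o(1)$. On that event, both the error indicator and $Q/n$ are at most $1$. ∎
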